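# Consistency of Regularized Core Components for High Dimensional Time Series, and a Sharp Limit on the Number of Lags

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peña and Yohai (2025) proposed to forecast a vector time series with core components, and gave a consistency theorem for the non-regularized estimator with fixed numbers of series and lags. We extend it to the regularized estimator, with rates of convergence for all the components. The number of responses is arbitrary, the number of predictors may grow almost exponentially with the sample size $T$, and the lags may also grow. When the lags are proportional to $\log T$ we find the exact exponent of the worst case excess forecasting error. For example, suppose that $k$ lags are used both to build the component and to forecast with it, and that the number of predictors is a power of $T$ greater than one. Then consistency holds when $k/\log T$ tends to a limit below $\pi/(8G)=0.4287\ldots$, where $G$ is Catalan's constant. Above this value it can fail for all values of the penalization parameter simultaneously. A small change in the penalty removes this limit.

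*Keywords:* Core components; Dynamic principal components; Lag polynomials; Oracle inequalities; Regularization.

## 1 Introduction

Forecasters often have more explanatory series than observations, and the imbalance grows when lags are added. A usual remedy is to summarize the predictors by a few sparse linear combinations. In this article we ask how many series and how many lags such a procedure can handle.

Consider first independent data. Greenshtein and Ritov (2004) studied the predictive performance of the lasso without assuming a model. Bickel et al. (2009) obtained rates under sparsity, and Raskutti et al. (2011) found the minimax rates. Luo and Qi (2017) and Chen et al. (2020) gave error bounds for sparse components extracted one after another in a multivariate regression with independent Gaussian errors. Their components enter the prediction without lags.

For time series, Basu and Michailidis (2015) analyzed sparse regressions and autoregressions, and Huang et al. (2023) studied low rank linear processes fitted with a growing number of lags. Peña, Smucler and Yohai (2019) introduced one-sided dynamic principal components, which require no model. They proved consistency for a fixed number of series, and showed that the population components recover the common part of a factor model as that number grows. The core components of Peña and Yohai (2025), PY from now on, extend this construction to general predictors and add the penalty $\lambda\|\beta\|_1/\|\beta\|_2$. Their Theorem 5 states almost sure convergence to the population values, but only for $\lambda=0$, with fixed dimensions and lags, and without a rate.

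This article makes two main contributions. The first is a consistency theorem for the regularized estimator in high dimension, with rates, that assumes no forecasting model. The second is to show that its condition on the lags is sharp. The forecast depends on a product of two lag polynomials, and this product can be exponentially smaller than its factors. Many small coefficients can then escape the penalty and still affect the fit. We determine the exact cost of this effect in the exponent of the rate.

Section 2 defines the estimators and Section 3 measures the cancellation between the two polynomials. Section 4 gives the consistency theorem and the rates. Section 5 presents the matching lower bound and a modified penalty, and Section 6 concludes. All proofs are in the Appendix.

## 2 Core Components and their Population Values

### 2.1 Definition of the estimators

We observe zero mean stationary series $y_t\in\mathbb R^q$ and $z_t\in\mathbb R^m$, $1\le t\le T$, and forecast at a fixed horizon $h$. There are $s$ components, and the $j$-th has lags $c_j$ and $k_j$. Put
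$$c=\max_j c_j,\quad k=\max_j k_j,\quad D=c+k,\quad p=m(c+1),\quad n=T-h-D,$$
and $w_t=(z_t',\dots,z_{t-D}')'$. For vectors, matrices and polynomials, $\|\cdot\|_1$ and $\|\cdot\|_2$ are norms of the list of coefficients.

Let $B$ be the backshift operator. We identify $\beta\in\mathbb R^{m(c_j+1)}$ with an $m$-dimensional polynomial $\beta(B)$ of degree at most $c_j$. Likewise, the columns of a $q\times(k_j+1)$ matrix $\Gamma$ are the coefficients of a polynomial $\gamma(B)$. The pair $\theta=(\beta,\Gamma)$ gives the component $f_t=\beta(B)'z_t$ and the forecast
$$\gamma(B)\beta(B)'z_t=A(\theta)w_t,$$
where $A(\theta)$ collects the coefficients of $\gamma(B)\beta(B)'$. Let $\Theta_j$ be the set of these pairs with $\|\beta\|_2=1$. On $\Theta_j$ the penalty of PY is $\rho(\theta)=\|\beta\|_1$.

For a matrix $A$ define
$$L(A)=E\|y_{t+h}-Aw_t\|_2^2,\qquad \|A\|^2=E\|Aw_t\|_2^2,\qquad \langle y,A\rangle=E\,y_{t+h}'Aw_t .$$
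A subscript $T$ denotes the corresponding sample average. At step $j$ it is taken, as in PY, over the range $\max_{i\le j}(c_i+k_i)<t\le T-h$.

The estimators and their population values are defined recursively by
$$\hat\theta_j\in\arg\min_{\Theta_j}\{L_T(\hat F_{j-1}+A(\theta))+\lambda\rho(\theta)\},\qquad \theta_j^*\in\arg\min_{\Theta_j}L(F^*_{j-1}+A(\theta)).\tag{1}$$
Here $\hat A_j=A(\hat\theta_j)$, $\hat F_j=\hat A_1+\dots+\hat A_j$ and $\hat F_0=0$, and $A_j^*$, $F_j^*$ are defined in the same way. Thus $L(\hat F_j)$ is the mean squared error of the fitted rule on a new realization of the series. Since $A(-\theta)=A(\theta)$, parameters are compared by $\operatorname{dist}(\theta,\tilde\theta)=\min_\pm\|\theta\pm\tilde\theta\|_2$.

### 2.2 Two quantities that control the error

Let $|A|_1$ be the sum of the Euclidean norms of the columns of $A$. The sampling error is the smallest $\delta$ such that, for all $A$ and each of the sample ranges,
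$$|\langle y,A\rangle_T-\langle y,A\rangle|\le\delta|A|_1,\qquad \big|\,\|A\|_T-\|A\|\,\big|\le\delta|A|_1 .\tag{2}$$
We set $\delta=\infty$ if $\sum_{t=1}^T\|y_t\|_2^2>4n$.

The cancellation constant is the smallest $K$ such that $\sqrt{k+1}\,\|\Gamma\|_2\le K\|A(\theta)\|$ on every $\Theta_j$. It satisfies
$$|A(\theta)|_1\le\sqrt{k+1}\,\|\Gamma\|_2\|\beta\|_1\le K\rho(\theta)\|A(\theta)\| .\tag{3}$$
By compactness, $K$ is finite unless some component and its $k_j$ lags satisfy an exact linear relation. When $K$ is finite the population values exist.

## 3 Cancellation between the Lag Polynomials

Define $H(0,0)=0$ and
$$H(c,k)=\frac{2(c+k)}{\pi}\int_0^{\pi k/(2c+2k)}\log\cot x\,dx .$$
This function is continuous, symmetric and homogeneous of degree one. Also $H(c,0)=0$ and $H(k,k)=4Gk/\pi$, where $G=0.9159\ldots$ is Catalan's constant.

The next theorem shows that $e^{H(c,k)}$ is the exponential order of the largest possible cancellation. We write $\|\cdot\|_\infty$ for the maximum modulus on the unit circle.

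**Theorem 1.** *(a) Every pair $\theta$ with lags at most $c$ and $k$ satisfies*
$$\|\beta\|_2\|\Gamma\|_2\le\sqrt{D+1}\,e^{H(c,k)}\|A(\theta)\|_2 .$$

*(b) Suppose $c/\log T\to a>0$ and $k/\log T\to b>0$. For each $\varepsilon>0$ there is $\eta\in(0,1/2)$ with the following property. For large $T$ there are real scalar polynomials $\phi$ and $g$, of degrees at most $c$ and $k$, such that*
$$\|\phi\|_1,\|g\|_1\le1,\qquad \|\phi\|_2,\|g\|_2\ge\eta,\qquad \|\phi g\|_\infty\le T^{-H(a,b)+\varepsilon}.$$

**Proof.** See Appendix A.1.

Part (a) belongs to a classical family of inequalities due to Kneser, Gelfond and Mahler, reviewed by Pritsker and Ruscheweyh (2009). For $c=k$ it follows from Boyd (1992). We include a proof because unequal degrees are needed. Part (b) starts from the known extremal configuration, with zeros on complementary arcs, and smooths it so that the ratio penalty of $\phi$ stays bounded.

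## 4 Asymptotics

The series, their dimensions, the lags and $\lambda$ may depend on $T$. All the series are defined on one probability space. We use the following properties, in which $M$ and $\mu>0$ do not depend on $T$.

**P1.** The series $(y_t',z_t')'$ is strictly stationary with mean zero, $E\|y_t\|_2^2\le1$ and $Ez_{t,i}^2\le1$. We denote by $R=R_T\ge1$ an upper bound for the values $\rho(\theta_j^*)$.

**P2.** For each $j$, every sequence $\theta\in\Theta_j$ with $L(F^*_{j-1}+A(\theta))-L(F_j^*)\to0$ satisfies $\|A(\theta)-A_j^*\|\to0$.

**P3.** (i) The series $(y_t',z_t')'$ is a linear process with square summable coefficients. All coordinates of its innovations are independent and standardized, with sub-Gaussian norm at most $M$. (ii) Each coordinate of $y_t$, and each linear combination of $w_t$, has a spectral density bounded by $M(D+1)$ times its variance. (iii) The eigenvalues of $Ew_tw_t'$ are at least $1/M$.

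**P4.** For each $j$ and $\theta\in\Theta_j$, we have $L(F^*_{j-1}+A(\theta))-L(F_j^*)\ge\mu\|A(\theta)-A_j^*\|^2$.

The variance bounds in P1 only fix the units. Property P2 is the form that uniqueness takes when the problem changes with $T$, and P4 is a quantitative version of it.

Property P3 allows strong factors. Suppose $z_t$ is a filter of bounded degree applied to some factors, plus a noise. Suppose also that the joint spectral density of factors and noise has its eigenvalues in a fixed compact subset of $(0,\infty)$. Then the conditions on $w_t$ hold, because a polynomial $P$ of degree $d$ satisfies $\|P\|_\infty^2\le(d+1)\|P\|_2^2$.

Our first result says that each estimated component is almost optimal, in the population, for the residual left by the previous ones. It needs no uniqueness, and its constant does not depend on $s$.

**Theorem 2.** *Assume P1 and $K<\infty$, and put $\Delta=\delta K\big(\sqrt s+\min\{1/\lambda,\sqrt{sp}\}\big)$. There is an absolute constant $C$ for which the following holds. If $\Delta\le1/8$, the estimators exist and, for all $j\le s$ and $\theta\in\Theta_j$,*
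$$L(\hat F_j)\le L(\hat F_{j-1}+A(\theta))+(\lambda+C\delta K)\rho(\theta)+C\Delta .\tag{4}$$
*If $s=1$ and $C\delta K\le\lambda\le1$, then*
$$L(\hat A_1)\le\inf_{\theta\in\Theta_1}\{L(A(\theta))+2\lambda\rho(\theta)\}.\tag{5}$$

**Proof.** See Appendix A.2.

To apply this theorem in high dimension, define
$$u_T=(D+1)^{3/2}\,e^{H(c,k)}\sqrt{\log(mT)/T}.$$

**Lemma 1.** *Assume P1, P3(i), P3(ii) and $(D+1)\log(mT)/T\to0$. Then, for large $T$ and with probability at least $1-T^{-2}$,*
$$\delta\le C_M\sqrt{(D+1)\log(mT)/T},$$
*where $C_M$ depends only on $M$. If P3(iii) also holds, then $\delta K\le C_Mu_T$ on the same event.*

**Proof.** See Appendix A.3.

We can now state the consistency theorem.

**Theorem 3.** *Let $s$ be fixed and assume P1. Suppose that one of the following holds.*

*(a) The series and the lags are fixed, the series is ergodic, $K<\infty$, each $\theta_j^*$ is unique up to sign, and $0\le\lambda\to0$.*

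*(b) P2 and P3 hold, $u_T/\lambda\to0$ and $\lambda R\to0$.*

*Then $\|\hat A_j-A_j^*\|\to0$ almost surely for $1\le j\le s$. In case (a) we also have $\operatorname{dist}(\hat\theta_j,\theta_j^*)\to0$ almost surely. The same is true in case (b) if the sequences in P2 also satisfy $\operatorname{dist}(\theta,\theta_j^*)\to0$.*

**Proof.** See Appendix A.4.

Case (a) with $\lambda=0$ is the theorem of PY, with two points made explicit. Uniqueness can only hold up to sign. The condition $K<\infty$ follows from Condition 1 of Peña, Smucler and Yohai (2019), to whose proof PY refer.

In case (b) a suitable $\lambda$ exists whenever
$$R^2\,(D+1)^3\,e^{2H(c,k)}\,\frac{\log(mT)}{T}\to0 .\tag{6}$$
There is no condition on $q$. With bounded lags and bounded $R$, we only need $\log m=o(T)$. The next theorem gives rates for all the components.

**Theorem 4.** *Assume P1, P4 and $K<\infty$. There is $C$, depending only on $s$ and $\mu$, such that $C\delta K\le\lambda\le1/R$ implies*
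$$\sum_{j=1}^s\|\hat A_j-A_j^*\|^2\le C\lambda R .\tag{7}$$
*Suppose in addition that each $\beta_j^*$ has at most $S$ nonzero entries, that $\lambda^2S\le1$, and that $\|A(\theta)-A_j^*\|^2\ge\mu\operatorname{dist}^2(\theta,\theta_j^*)$ on each $\Theta_j$. Then*
$$\sum_{j=1}^s\big\{\|\hat A_j-A_j^*\|^2+\operatorname{dist}^2(\hat\theta_j,\theta_j^*)\big\}\le C\lambda^2S .\tag{8}$$

**Proof.** See Appendix A.5.

Under P3 we may take $\lambda$ to be a constant multiple of $u_T$. For bounded lags the two bounds then have orders $R\sqrt{\log(mT)/T}$ and $S\log(mT)/T$. These are the familiar minimax orders of high dimensional regression over $\ell_1$ and $\ell_0$ balls (Raskutti et al., 2011).

## 5 The Limit on the Number of Lags

### 5.1 The exact exponent

We now show that the exponential factor in (6) cannot be improved. Take $s=1$ and suppose that $m/T\to\infty$, $R\to\infty$ and
$$\frac{c}{\log T}\to a>0,\quad \frac{k}{\log T}\to b>0,\quad \frac{\log\log m}{\log T}\to\nu\in[0,1),\quad \frac{\log R}{\log T}\to r\in\Big[0,\frac{1-\nu}2\Big).\tag{9}$$
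Let $\mathcal E(\theta)=L(A(\theta))-L(A_1^*)$ be the excess forecasting error, and put
$$\xi=\frac{1-\nu}{2}-r-H(a,b).$$

**Theorem 5.** *(a) If $\xi>0$, P1 and P3 hold, and $\lambda$ is a large enough constant multiple of $u_T$, then $\mathcal E(\hat\theta_1)\le T^{-\xi+o(1)}$ almost surely.*

*(b) For each $\varepsilon>0$ there are a constant $c_0>0$ and Gaussian series with $q=2$ that have the following properties. They satisfy P1–P4, $\theta_1^*$ is unique up to sign, and $\|\Gamma_1^*\|_2\le1$. Almost surely, for all large $T$, for every $\lambda\ge0$ and every $\hat\theta$ whose penalized loss is within $1/T$ of the infimum in (1),*
$$\mathcal E(\hat\theta)\ge\begin{cases}T^{-\xi-\varepsilon}&\text{if }\xi\ge0,\\ c_0&\text{if }\xi<0.\end{cases}$$
*When $r=0$ and $\xi<0$, this also holds with $R$ equal to a large enough constant.*

**Proof.** See Appendix A.6.

Part (b) holds for all $\lambda$ at once, so it covers cross validation and any other way of choosing $\lambda$ from the data.

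For example, let $c=k$, let $m$ be a power of $T$ greater than one, and let $r=0$. Then $\xi=1/2-4Ga/\pi$. Consistency holds for $a<\pi/(8G)$ and can fail for $a>\pi/(8G)$. It fails even when the responses depend, without lags, on a fixed number of predictors and all the other predictors are independent noise. Apart from factors $T^{o(1)}$, each unit added to both lags multiplies the required sample size by $e^{8G/\pi}\approx10.3$.

### 5.2 A penalty that removes the limit

The difficulty arises because the penalty ignores the size of $\Gamma$. Consider instead
$$\rho(\theta)=\|\Gamma\|_2\|\beta\|_1,\tag{10}$$
which is also unchanged when $\beta$ is multiplied and $\Gamma$ is divided by the same number. Multiplicative penalties were used in static regression by Chen, Chan and Stenseth (2012) and Mishra et al. (2017).

**Theorem 6.** *Use the penalty (10), with $\lambda>0$, both in (1) and in the definition of $R$. Replace $K$ by $\sqrt{k+1}$, $\Delta$ by $\delta\sqrt{k+1}/\lambda$, and $u_T$ by $(D+1)\sqrt{\log(mT)/T}$. Then Theorem 2, Theorem 3(b) and (7) remain valid, and P3(iii) is not needed.*

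**Proof.** See Appendix A.7.

The lags may now grow as a power of $T$. In the setting (9) with $\|\Gamma_1^*\|_2$ bounded, the excess error is at most $T^{-(1-\nu)/2+r+o(1)}$ for all $a$ and $b$. This applies to the series of Theorem 5(b). Hence the loss of $H(a,b)$ in the exponent is caused by the ratio penalty.

## 6 Conclusions

Regularized core components are consistent with many more series than observations, and with bounded lags they attain the usual rates of sparse regression. With lags of order $\log T$, the exponent of their worst case error is reduced by exactly $H(a,b)$, until consistency is lost. Multiplying the penalty by the norm of the loadings avoids this loss.

Like the theorem of PY, these results concern global minimization of the least squares criterion, and not the critical point reached by a particular algorithm. We have not treated the determinant criterion, nor decided whether consistency holds on the boundary $\xi=0$.

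## Appendix

### A.1 Proof of Theorem 1

(a) If $c=0$ or $k=0$, then $\|A(\theta)\|_2=\|\beta\|_2\|\Gamma\|_2$. Otherwise, consider first scalar complex polynomials $\phi$ and $g$ of degrees at most $c$ and $k$, with $\|\phi g\|_\infty=1$. By symmetry we may assume $k\le c$.

Put $\tilde\phi(X,Y)=Y^c\phi(X/Y)$ and $\tilde g(X,Y)=Y^kg(X/Y)$. The maximum principle, applied to $\phi g$ and to its reversed polynomial, gives
$$|\tilde\phi(X,Y)\tilde g(X,Y)|\le\max(|X|,|Y|)^D.$$
Let $u$ and $v$ be points of the unit circle where $|\phi|$ and $|g|$ are largest, and substitute $(X,Y)=(u-\zeta v,1-\zeta)$. As polynomials in $\zeta$, $\tilde\phi$ has constant term $\phi(u)$ and $\tilde g$ has leading term $(-1)^kg(v)\zeta^k$. Jensen's formula on the circle $\zeta=xe^{i\omega}$, $0<x\le1$, gives
$$\log|\phi(u)g(v)|+k\log x\le\frac D{2\pi}\int_{-\pi}^{\pi}\max\{\log|u-\zeta v|,\log|1-\zeta|\}\,d\omega .$$

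Call the two functions in the maximum $f_1$ and $f_2$. Both have the distribution of $\log|1+xe^{i\omega}|$, which exceeds its median $f_0$ exactly when $|\omega|<\pi/2$. Since $\max(f_1,f_2)\le f_0+(f_1-f_0)_++(f_2-f_0)_+$, the right side is at most
$$\frac D\pi\int_{-\pi/2}^{\pi/2}\log|1+xe^{i\omega}|\,d\omega=\frac{2D}\pi\int_0^x\frac{\arctan t}{t}\,dt .$$
The equality follows by expanding both sides in powers of $x$. Take $x=\tan(\pi k/(2D))$ and integrate by parts. The boundary term cancels $k\log x$, and we obtain $\|\phi\|_\infty\|g\|_\infty\le e^{H(c,k)}$.

In the vector case, the Fejér–Riesz theorem provides scalar polynomials of degrees at most $c$ and $k$ with $|\phi(e^{i\omega})|=\|\beta(e^{i\omega})\|_2$ and $|g(e^{i\omega})|=\|\gamma(e^{i\omega})\|_2$. By Parseval's identity $\|\phi g\|_2=\|A(\theta)\|_2$, and
$$\|\beta\|_2\|\Gamma\|_2\le\|\phi\|_\infty\|g\|_\infty\le e^{H(c,k)}\|\phi g\|_\infty\le\sqrt{D+1}\,e^{H(c,k)}\|\phi g\|_2 .$$

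(b) Let $I$ be the arc $|t|\le\pi a/(a+b)$ and put
$$U(\omega)=\frac{a+b}{2\pi}\int_I\log|e^{i\omega}-e^{it}|\,dt .$$
This function is continuous, and $U(\pi)-U(0)=H(a,b)$. The integral over the whole circle vanishes, so the same expression over the complementary arc equals $-U(\omega)$.

Divide $I$ into $\lfloor c/2\rfloor$ equal arcs with midpoints $t_l$, and let $P(\omega)=\prod_l|e^{i\omega}-e^{it_l}|^2$. Define $Q$ likewise, with $\lfloor k/2\rfloor$ points in the complementary arc. These are even nonnegative trigonometric polynomials. Uniformly in $\omega$,
$$P(\omega)\le T^{U(\omega)+o(1)},\qquad Q(\omega)\le T^{-U(\omega)+o(1)}.$$
To see this, truncate the logarithmic kernel from below at $-N$. The Riemann sums of the truncated kernel converge uniformly. Its integrals converge uniformly to the original ones as $N\to\infty$.

Away from the respective arcs the kernel is continuous, so $P(\pi)=T^{U(\pi)+o(1)}$ and $Q(0)=T^{-U(0)+o(1)}$. The means $\bar P$ and $\bar Q$ bound the moduli of all the Fourier coefficients of $P$ and $Q$. Hence $\bar P\ge P(\pi)/(c+1)$ and $\bar Q\ge Q(0)/(k+1)$.

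Choose $\eta<1/2$ so that $U$ changes by at most $\varepsilon/3$ over distances up to $2\pi\eta$. The function $W(\omega)=(1-|\omega|/(2\pi\eta))_+$ has mean $\eta$, and its Fourier coefficients are nonnegative with sum one. With convolution normalized by $1/(2\pi)$, define
$$\phi(e^{i\omega})=e^{i\lfloor c/2\rfloor\omega}\frac{(W*P)(\omega)}{\bar P},\qquad g(e^{i\omega})=e^{i\lfloor k/2\rfloor\omega}\frac{(W*Q)(\omega)}{\bar Q}.$$
These are real polynomials of degrees at most $c$ and $k$. Each has $\ell_1$ norm at most one and central coefficient $\eta$. Finally,
$$|\phi g(e^{i\omega})|\le T^{U(\omega)-U(\pi)+\varepsilon/3+o(1)}\,T^{-U(\omega)+U(0)+\varepsilon/3+o(1)}\le T^{-H(a,b)+\varepsilon}$$
for large $T$. ∎

### A.2 Proof of Theorem 2

Write $\hat\rho_j=\rho(\hat\theta_j)$ and $g_j=\|\hat A_j\|_T$. Given $\hat\beta_j$, the matrix $\hat\Gamma_j$ is a least squares solution, so $L_T(\hat F_j)=L_T(\hat F_{j-1})-g_j^2$. The sample ranges decrease with $j$ and have at least $n$ points. Therefore step $j$ reduces the residual sum of squares by at least $ng_j^2$. The initial sum is at most $4n$, and so
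$$\sum_jg_j^2\le4,\qquad \|\hat F_j\|_T\le L_T(0)^{1/2}+L_T(\hat F_j)^{1/2}\le4 .$$

Compare $\hat\theta_j$ with the trivial pair, in which $\beta$ is a coordinate vector and $\Gamma=0$. This gives $\lambda(\hat\rho_j-1)\le g_j^2$. Since also $\hat\rho_j\le\sqrt p$, we obtain
$$\delta K\hat\rho_j\le4\Delta\le\tfrac12,\qquad \delta K\sum_j\hat\rho_jg_j\le\delta K\min\{2\sqrt s+8/\lambda,\;2\sqrt{sp}\}\le8\Delta .$$
By (2) and (3), $\|\hat A_j\|\le g_j+\|\hat A_j\|/2$, so $\|\hat A_j\|\le2g_j\le4$. Using (3) and (2) once more,
$$|\hat A_j|_1\le4K\hat\rho_j,\qquad \delta\sum_j|\hat A_j|_1\le16\Delta\le2,\qquad \|\hat F_j\|\le6 .\tag{11}$$

The bound $\|A(\theta)\|\le4$ holds, by the same argument, for any pair that has a least squares $\Gamma$ and is no worse than the trivial pair. Such pairs have $\|\Gamma\|_2\le4K$. Each minimization can thus be restricted to a compact set, and existence follows by induction on $j$.

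Put $\mathcal D(F)=L_T(F)-L_T(0)-L(F)+L(0)$. By (2),
$$|\mathcal D(F)|\le\delta|F|_1\,(2+2\|F\|+\delta|F|_1).$$
Fix $\theta$ and let $A=A(\theta)$. We have $L(\hat F_j)\le49$, so we may assume that $L(\hat F_{j-1}+A)\le49$ and $\delta K\rho(\theta)\le1$. Then $\|\hat F_{j-1}+A\|\le8$, $\|A\|\le14$ and $|A|_1\le14K\rho(\theta)$. The definition of $\hat\theta_j$ now gives
$$L(\hat F_j)+\lambda\hat\rho_j\le L(\hat F_{j-1}+A)+\lambda\rho(\theta)+34\,\delta\big(2|\hat F_{j-1}|_1+|\hat A_j|_1+14K\rho(\theta)\big).$$
Together with (11), this proves (4).

If $s=1$ and $476\,\delta K\le\lambda\le1$, then $\Delta\le1/8$, $\hat F_0=0$ and $34\,\delta|\hat A_1|_1\le\lambda\hat\rho_1$. This proves (5). ∎

### A.3 Proof of Lemma 1

Constants here depend only on $M$. We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $X$ has independent centered coordinates with sub-Gaussian norm at most $M$, then with probability at least $1-2e^{-\kappa}$,
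$$|X'\Sigma X-EX'\Sigma X|\le C(\|\Sigma\|_2\sqrt\kappa+\|\Sigma\|_{\rm op}\,\kappa).$$
By truncation, it applies to finite sums of squares of a linear process.

Consider a scalar linear process in the innovations, with variance at most $\sigma^2$ and spectral density at most $M(D+1)\sigma^2$. Its covariance matrix over a sample range has trace at most $T\sigma^2$ and operator norm at most $2\pi M(D+1)\sigma^2$. Since $n\ge T/2$ for large $T$, its sample second moment has error at most
$$C\sigma^2\Big\{\sqrt{(D+1)\kappa/T}+(D+1)\kappa/T\Big\}\tag{12}$$
with probability at least $1-2e^{-\kappa}$. Put $\delta_0^2=(D+1)\log(mT)/T$.

*The first inequality in (2).* Let $\sigma_i^2=Ey_{t,i}^2$. Apply (12) to $y_{t+h,i}/\sigma_i\pm w_{t,l}$ and integrate the tails. For $\kappa=6\log(mT)$, the error in the sample mean of $y_{t+h,i}w_{t,l}$ has $L^\kappa$ norm at most $C\sigma_i\delta_0$. By Minkowski's inequality and $\sum_i\sigma_i^2\le1$, the Euclidean norm of these errors over $i$ has $L^\kappa$ norm at most $C\delta_0$. Markov's inequality and a union bound over $l$ and the at most $D+1$ ranges give the required bound.

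In the same way, the error in $T^{-1}\sum_t\|y_t\|_2^2$ is at most $C\delta_0$, so that $\sum_t\|y_t\|_2^2\le4n$. These statements fail with probability $O(T^{-3})$.

*The second inequality in (2).* For a row vector $x$ let $Q(x)=\|x\|_T^2-\|x\|^2$. Almost surely $Q$ vanishes on the subspace where $\|x\|=0$, and we factor out that subspace. For each support of size $l$, take a $1/4$-net of the unit sphere of $\|\cdot\|$ with at most $9^l$ points. Apply (12) with $\kappa=Cl\log(mT)$ and take a union bound. With probability $1-O(T^{-3})$, for all $l$ and all $x$ with at most $l$ nonzero entries,
$$|Q(x)|\le b_l\|x\|^2,\qquad b_l=C(\delta_0\sqrt l+\delta_0^2\,l).$$

We pass to general $x$ by Maurey's sampling argument, used for this purpose by Oliveira (2016). Note that $\|x\|\le\|x\|_1$. Put $l=1+\lceil\|x\|_1^2/\|x\|^2\rceil$, so that $2\le l\le3\|x\|_1^2/\|x\|^2$. With probability $|x_i|/\|x\|_1$, let $X$ equal $\|x\|_1\operatorname{sgn}(x_i)$ times the $i$-th coordinate vector. The mean $\bar X$ of $l$ independent copies satisfies
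$$EQ(\bar X)=(1-1/l)Q(x)+EQ(X)/l,\qquad E\|\bar X\|^2\le2\|x\|^2,\qquad |EQ(X)|/l\le b_1\|x\|^2 .$$
Therefore $|Q(x)|\le6b_l\|x\|^2\le C(\delta_0\|x\|_1\|x\|+\delta_0^2\|x\|_1^2)$, and
$$\big|\|x\|_T-\|x\|\big|\le\min\{|Q(x)|/\|x\|,\;|Q(x)|^{1/2}\}\le C\delta_0\|x\|_1 .$$
For a matrix $A$ with rows $x^{(i)}$, Minkowski's inequality gives
$$\big|\|A\|_T-\|A\|\big|\le C\delta_0\Big(\sum_i\|x^{(i)}\|_1^2\Big)^{1/2}\le C\delta_0|A|_1 .$$

Finally, P3(iii) and Theorem 1(a) give $K\le\sqrt M\,(D+1)e^{H(c,k)}$. ∎

### A.4 Proof of Theorem 3

In case (a), the ergodic theorem shows that all sample second moments converge. We also have $|\|A\|_T-\|A\||^2\le|\|A\|_T^2-\|A\|^2|$, which is at most $|A|_1^2$ times the largest error in the second moments of $w_t$. Hence $\delta\to0$ almost surely, and we may take $R=\sqrt p$. Since $K<\infty$, the minimizing sequences in P2 are bounded. Uniqueness then gives P2, also for the distance $\operatorname{dist}$.

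In case (b) we apply Lemma 1 and the Borel–Cantelli lemma. Thus in both cases $\Delta\to0$ and $(\lambda+\delta K)R\to0$ almost surely.

Fix such a realization, and suppose inductively that $\|\hat F_{j-1}-F^*_{j-1}\|\to0$. The function $L^{1/2}$ is 1-Lipschitz for $\|\cdot\|$, and it is bounded at the points considered by (11). Using (4) with $\theta=\theta_j^*$,
$$L(F_{j-1}^*+\hat A_j)=L(\hat F_j)+o(1)\le L(\hat F_{j-1}+A_j^*)+o(1)=L(F_j^*)+o(1).$$
Now P2 gives the conclusions for $j$ and completes the induction. ∎

### A.5 Proof of Theorem 4

Take $C$ large enough that $\Delta\le1/8$ and $\lambda\ge260\,\delta K$. Then (11) holds. Since $A_j^*w_t$ is an orthogonal projection of the population residual, $\|A_j^*\|\le1$ and $|A_j^*|_1\le KR$.

Let $Q(A)=\|A\|_T^2-\|A\|^2$, let $Q(\cdot,\cdot)$ be its bilinear form, and put $N(A)=2\|A\|+\delta|A|_1$. By (2), $|Q(A)|\le\delta|A|_1N(A)$. Polarizing at $xV\pm U/x$, with $x^2=|U|_1/|V|_1$, gives
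$$|Q(V,U)|\le\delta\{|U|_1N(V)+|V|_1N(U)\}.$$
We apply this with
$$V=V_j=\hat A_j-A_j^*,\qquad W=\sum_{i<j}V_i,\qquad U=\hat F_j+\hat F_{j-1}+A_j^*=2F_j^*+2W+V.$$
By (11), $\|U\|\le13$, $\|V\|\le13$ and $\delta|U|_1\le5$. Also $\delta|U|_1\le2s\lambda R+2\delta|W|_1+\delta|V|_1$. Hence
$$|\mathcal D(\hat F_j)-\mathcal D(\hat F_{j-1}+A_j^*)|\le2\delta|V|_1+|Q(V,U)|\le64\,\delta|V|_1+52\,\delta|W|_1+4s\lambda R\|V\| .$$

Since $L$ is quadratic, P4 gives
$$L(\hat F_j)-L(\hat F_{j-1}+A_j^*)\ge\mu\|V\|^2-2\|W\|\|V\| .$$
Comparing $\hat\theta_j$ with $\theta_j^*$ in (1), we obtain
$$\mu\|V\|^2+\delta|V|_1\le J+52\,\delta|W|_1+(2\|W\|+4s\lambda R)\|V\|,\tag{13}$$
where $J=65\,\delta|V|_1-\lambda\{\hat\rho_j-\rho(\theta_j^*)\}$.

Let $x_j=\|V_j\|^2+\delta|V_j|_1$. From $|V|_1\le K(4\hat\rho_j+R)$ we get $J\le2\lambda R$. Young's inequality in (13), together with $\lambda R\le1$, gives $x_j\le C'(\lambda R+\sum_{i<j}x_i)$. Induction proves (7).

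For (8) we may take $R=\sqrt S$. Choose the sign of $\hat\theta_j$ so that $d=\operatorname{dist}(\hat\theta_j,\theta_j^*)=\|\hat\theta_j-\theta_j^*\|_2$. We have $\sqrt{k+1}\,\|\hat\Gamma_j\|_2\le4K$. We also have $K\ge\sqrt{k+1}$, as is seen by taking $\beta$ and $\Gamma$ with one nonzero entry. The bilinearity of $A$ and the sparsity of $\beta_j^*$ give, respectively,
$$|V|_1\le4K\|\hat\beta_j-\beta_j^*\|_1+K\sqrt S\,d,\qquad \hat\rho_j-\rho(\theta_j^*)\ge\|\hat\beta_j-\beta_j^*\|_1-2\sqrt S\,d .$$
Thus $J\le3\lambda\sqrt S\,d\le3\lambda\sqrt{S/\mu}\,\|V\|$. Now (13) gives $x_j\le C'(\lambda^2S+\sum_{i<j}x_i)$, and (8) follows. ∎

### A.6 Proof of Theorem 5

Under (9), $u_TR=T^{-\xi+o(1)}$. Part (a) therefore follows from (5), Lemma 1 and the Borel–Cantelli lemma.

For part (b), if $\xi\ge0$ it suffices to obtain the bound $T^{-\xi-5\varepsilon}$. As $2r+\xi<1$, we may assume $2r+\xi+4\varepsilon<1$, and we put $\alpha^2=T^{-\xi-4\varepsilon}$. If $\xi<0$ we put $\varepsilon=|\xi|/4$ and $\alpha=1$. In both cases take $\eta,\phi,g$ from Theorem 1(b), and let $\tau=\eta/2$.

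Write $1_J\in\mathbb R^m$ for the indicator vector of a set $J$, and define
$$S=\lfloor(R-1)^2/\alpha^2\rfloor,\qquad u=S^{-1/2}1_{\{2,\dots,S+1\}},\qquad \beta^*=\sqrt{1-\alpha^2}\,1_{\{1\}}+\alpha u .$$
For large $T$ we have $S<m$, $\|\beta^*\|_1\le R$ and $\alpha\sqrt S\ge R/2$. Let all the variables $z_{t,i}$ and $e_t$ be independent $N(0,1)$, and set
$$y_{t+h}=(e_t,\;\tau x_t)',\qquad x_t=\beta^{*\prime}z_t .$$

Here $\mathcal E(\theta)=\|A(\theta)-A_1^*\|_2^2$. A product of polynomials is a nonzero constant only if both factors are constant, so $\theta_1^*$ is unique up to sign. Properties P1–P4 hold after dividing $y_t$ by $\sqrt2$. That division only rescales $\Gamma$, $\lambda$ and the losses, so we omit it and use the tolerance $2/T$.

Let $e=(e_t)_{D<t\le T-h}$, $\sigma_T^2=\|e\|_2^2/n$ and $\iota_T=(\log T)^3/T$. All statements below hold almost surely for large $T$, on an event that does not depend on $\lambda$.

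*Step 1: a good forecasting rule cannot fit the noise.* In sparse regression, fitting the noise can be compatible with consistency (Wang et al., 2022). Here this is prevented by the fact that both responses share one component. We show that, for all $\theta$,
$$L_T(A(\theta))\ge\sigma_T^2-5\,\mathcal E(\theta)/\tau^2-3\iota_T .\tag{14}$$

Let $\gamma_1,\gamma_2$ be the coordinates of $\gamma(B)$, and let $\psi(B)=\beta^{*\prime}\beta(B)$. Define
$$d_{t,1}=\gamma_1(B)f_t,\quad d_{t,2}=\gamma_2(B)f_t-\tau x_t,\quad p_1=\gamma_1\psi/\tau,\quad p_2=1-\gamma_2\psi/\tau .$$
Multiplying the matrix polynomial $\gamma(B)\beta(B)'-(0,\tau)'\beta^{*\prime}$ by the unit vector $\beta^*$ shows that
$$\|p_1\|_2^2+\|p_2\|_2^2\le\kappa^2,\qquad\text{where }\kappa^2=\mathcal E(\theta)/\tau^2 .$$
Scalar filters commute, so
$$d_{t,1}=p_2(B)d_{t,1}+p_1(B)d_{t,2}+\tau p_1(B)x_t .\tag{15}$$

Let $\tilde e_t=e_t$ for $2D<t\le T-h$, and $\tilde e_t=0$ otherwise. Gaussian tail bounds and the Borel–Cantelli lemma give $\max_te_t^2=O(\log T)$ over the sample. They also give, uniformly in $0\le l,l'\le D$,
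$$\frac1n\sum_t\tilde e_{t+l}\tilde e_{t+l'}=\mathbf 1(l=l')+O\Big(\sqrt{\tfrac{\log T}T}\Big),\qquad \frac1n\sum_t\tilde e_tx_{t-l}=O\Big(\sqrt{\tfrac{\log T}T}\Big).$$
Since $D=O(\log T)$, the matrix formed by the first averages has operator norm at most 2.

Let $\|d\|_T^2$ be the sample mean of $d_{t,1}^2+d_{t,2}^2$. Multiply (15) by $\tilde e_t$, sum over $t$, and move the filters onto $\tilde e$. Only values of $d$ inside the sample range appear. Apply the Cauchy–Schwarz inequality to the resulting sums, and separately to the $D$ omitted terms. This gives
$$\Big|\frac1n\sum_{t=D+1}^{T-h}e_td_{t,1}\Big|\le(\sqrt2\,\kappa+\sqrt{\iota_T})\|d\|_T+\kappa\sqrt{\iota_T}.$$
Now $L_T(A(\theta))=\sigma_T^2-\frac2n\sum_te_td_{t,1}+\|d\|_T^2$. Minimizing the resulting lower bound over $\|d\|_T$ proves (14).

*Step 2: the noise can be fitted at a low penalty.* We construct $\theta^\circ$ such that
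$$L_T(A(\theta^\circ))\le\sigma_T^2-2\tau^2,\qquad \rho(\theta^\circ)\le\rho_0:=\eta^{-1}(1+T^{\xi+r+3\varepsilon}).\tag{16}$$

Let $Z_i=(z_{t,i})_{D-k<t\le T-h}$, and let $\Phi$ be the $n\times(n+k)$ matrix that applies the filter $g(B)$. Then $\|\Phi\|_{\rm op}\le1$ and $\|\Phi\|_2^2\ge n\eta^2$. By the Hanson–Wright inequality, $\|\Phi'e\|_2^2/n\ge\eta^2-o(1)$.

Put $v=\Phi'e/\|\Phi'e\|_2$ and $\zeta_i=v'Z_i$. Given $e$, the $\zeta_i$ are independent $N(0,1)$, and they are independent of the vectors $Z_i-\zeta_iv$. Let $\zeta_0=1$ if $\nu=0$, and $\zeta_0=\sqrt{\log m}$ if $\nu>0$. Let $J=\{i\ge2:\zeta_i\ge\zeta_0\}$ and $N=\#J$. In both cases $EN/T\to\infty$, so Chernoff's bound gives $N/T\to\infty$.

Define the weight $\varpi=\|\Phi'e\|_2/\sum_{i\in J}\zeta_i$. Then
$$N\varpi\le\|e\|_2/\zeta_0=T^{(1-\nu)/2+o(1)},\qquad \varpi\sum_{i\in J}\Phi Z_i=\Phi\Phi'e+\varpi\sqrt N\,\Phi V,$$
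where $V=N^{-1/2}\sum_{i\in J}(Z_i-\zeta_iv)$. The variable $\|V\|_2^2$ is $\chi^2_{n+k-1}$, so the last term has norm $O(T/\sqrt N)=o(\sqrt T)$.

With $\Lambda=T^{H(a,b)-2\varepsilon}$, let $\theta^\circ$ be the normalized version of
$$\beta^\circ(B)=\Lambda\phi(B)1_{\{1\}}+\varpi1_J,\qquad \gamma^\circ(B)=(g(B),0)' .$$
Its penalty is at most $(\Lambda+N\varpi)/(\eta\Lambda)\le\rho_0$. Since $\|\Lambda\phi g\|_\infty\le T^{-\varepsilon}$, the first series contributes a vector of norm $o(\sqrt T)$ to the fit. Moreover,
$$\|e-\Phi\Phi'e\|_2^2\le\|e\|_2^2-\|\Phi'e\|_2^2 .$$
Hence $L_T(A(\theta^\circ))\le\sigma_T^2-\eta^2+\tau^2+o(1)$. As $\eta^2=4\tau^2$, this proves (16).

*Step 3: small values of $\lambda$.* Put $\lambda_0=\tau^2/\rho_0$. If $\lambda\le\lambda_0$, comparison with $\theta^\circ$ gives $L_T(A(\hat\theta))\le\sigma_T^2-\tau^2+2/T$. By (14), $\mathcal E(\hat\theta)\ge\tau^4/6$.

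*Step 4: large values of $\lambda$.* Let $\lambda>\lambda_0$. Suppose that
$$\mathcal E(\hat\theta)\le\tau^2\alpha^2\chi,\tag{17}$$
where $\chi\le1/16$ will be chosen to produce a contradiction. Write $\hat\rho=\rho(\hat\theta)$.

The pair $\beta=1_{\{1\}}$, $\gamma=(0,\tau\sqrt{1-\alpha^2})'$ has penalty one and sample loss at most $\sigma_T^2+\alpha^2$. Compare $\hat\theta$ with this pair, using (14), (17) and $\iota_T=o(\alpha^2)$. We obtain
$$\hat\rho\le1+2\alpha^2/\lambda_0 .\tag{18}$$

Let $X(\omega)=\hat\gamma_2(e^{i\omega})\hat\beta(e^{i\omega})/\tau$. By (17) and Parseval's identity, the set $\Omega$ where $\|X(\omega)-\beta^*\|_2>\alpha/2$ has Lebesgue measure at most $8\pi\chi$. Outside $\Omega$ we have $|u'X|\ge\alpha/2$ and $\|X\|_2\le3/2$. There $X(\omega)$ is a nonzero scalar multiple of $\hat\beta(e^{i\omega})$, so
$$\|\hat\beta(e^{i\omega})\|_2\le\frac3\alpha|u'\hat\beta(e^{i\omega})|\le\frac{3\hat\rho}{\alpha\sqrt S}\le\frac{6\hat\rho}R,\qquad\omega\notin\Omega .\tag{19}$$
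The function $\|\hat\beta(e^{i\omega})\|_2^2$ has mean one and is bounded by $\min\{c+1,\hat\rho^2\}$. Therefore
$$1\le36\hat\rho^2/R^2+4\chi\min\{c+1,\hat\rho^2\}.\tag{20}$$
We distinguish three cases.

1. Suppose $\xi\ge0$, and take $\chi=1/(16(c+1))$. By (18), $\hat\rho=O(1+T^{r-\varepsilon})=o(R)$, which contradicts (20). Hence $\mathcal E(\hat\theta)>\tau^2\alpha^2\chi\ge T^{-\xi-5\varepsilon}$.

2. Suppose $\xi<0$ and $r=0$. By (18), $\hat\rho\le C_1=1+4/(\eta\tau^2)$. With $\chi=1/(16C_1^2)$, inequality (20) fails whenever $R\ge8C_1$. This also covers constant $R$.

3. Suppose $\xi<0$ and $r>0$. By (18), $36\hat\rho^2/R^2\le T^{-\min(r,\varepsilon)}$. We use the trigonometric Remez inequality (Borwein and Erdélyi, 1995, Section 5.1). It states that a real trigonometric polynomial of degree at most $c$, with modulus at most one outside a set of measure $x\le\pi/2$, has modulus at most $e^{C_2cx}$ everywhere, where $C_2$ is absolute. Applying it to $\|\hat\beta(e^{i\omega})\|_2^2$ and using (19) gives
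$$1\le T^{-\min(r,\varepsilon)}e^{8\pi C_2c\chi}.$$
As $c\sim a\log T$, this fails for a small enough constant $\chi>0$.

In the last two cases $\mathcal E(\hat\theta)>\tau^2\chi$, a positive constant. Together with Step 3, this proves the theorem. ∎

### A.7 Proof of Theorem 6

The criterion is now coercive in $\Gamma$, so the estimators exist. Comparison with $\Gamma=0$ gives $L_T(\hat F_j)+\lambda\hat\rho_j\le L_T(\hat F_{j-1})$. Adding the reductions of the residual sum of squares, as in A.2, we get $\lambda\sum_j\hat\rho_j\le4$ and $\|\hat F_j\|_T\le4$.

With $K=\sqrt{k+1}$, the first inequality in (3) reads $|A(\theta)|_1\le K\rho(\theta)$. Hence $\delta\sum_j|\hat A_j|_1\le4\Delta$, and (11) holds.

The remaining arguments for (4), (5) and (7) use $K$ only through (11) and the bound $|A(\theta)|_1\le K\rho(\theta)\max\{1,\|A(\theta)\|\}$. They therefore apply unchanged. Theorem 3(b) follows as in A.4, using the first part of Lemma 1. ∎
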